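\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\state}{\mathcal{S}}
\newcommand{\action}{\mathcal{A}}

\title{Mean-Field Games with Constraints:\\
A Short Existence Proof under Strict Feasibility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the existence theorem of Hu and Lyu for
constrained mean-field games: with finitely many states, actions and time steps,
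continuous data and strictly feasible constraints, a Nash equilibrium exists.
The proof applies Brouwer's theorem once, to a policy together with a
probability vector that weighs the reward against the constraints. Backward
induction then gives a single inequality, from which feasibility and optimality
both follow. No linear program over occupation measures, duality theorem,
multiplier bound or limiting argument is needed.
\end{abstract}

\section{Introduction}

Mean-field games (MFGs) \cite{HMC,LL} describe a large population through one
representative agent, who reacts to the distribution of all the others. In the
classical discrete model this agent solves a Markov decision process (MDP).
Optimality can then be verified one state at a time with a $Q$-function, which
makes the existence of an equilibrium easy to prove.

Many applications also limit the risk or the resources of each agent. Hu and Lyu
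\cite{HL} model this by constrained mean-field games (CMFGs), in which several
expected cumulative costs must stay below given thresholds. The rewards, costs
and dynamics may all depend on the population. Their basic result
\cite[Theorem~3.1]{HL} is that, in the finite setting, continuity and strict
feasibility guarantee an equilibrium. There are two obstacles to proving it. The
constraints tie together the decisions at different states and times, and the
set of feasible policies moves with the population.

\paragraph{This work and its approach.}
We prove that theorem in full without analyzing a constrained best response. An
auxiliary player picks a probability vector
$\lambda=(\lambda_0,\lambda_1,\dots,\lambda_k)$, where $k$ is the number of
constraints. Index $0$ pays this player nothing, and index $i\ge1$ pays the
$i$-th expected cost minus its threshold. The agent solves an ordinary MDP with
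reward $\lambda_0r-\sum_{i\ge1}\lambda_ic^i$. Both choose from fixed products of
simplices, so Brouwer's theorem applies directly. At a fixed point, strict
feasibility forces $\lambda_0>0$. Since the auxiliary player accepts a payoff of
zero, no constraint is violated. Since the reward carries positive weight, the
policy is optimal among the feasible ones.

The only results used without proof are Brouwer's theorem and the basic
properties of the Euclidean projection, all stated below. The uniqueness,
computation and $N$-player results of \cite{HL} are not treated here.

\paragraph{Related work.}
The proof in \cite{HL}, the only earlier one we know for this theorem, rewrites
the agent's problem as a linear program over occupation measures. It bounds the
dual variables uniformly, with the help of \cite[Proposition~6]{GHZ}, and takes
limits in the Karush--Kuhn--Tucker (KKT) conditions in order to apply Kakutani's
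theorem. For constrained Markov games with finitely many players, existence
under a Slater condition goes back to Altman and Shwartz \cite{AS}. That work and
its extensions \cite{JN,DP} also study a constrained best response on occupation
measures. Remark~\ref{rmk:compare} compares these routes with the present one.

The ingredients of our proof are known. The closest precedent is the
proxy-Lagrangian game of Cotter, Jiang and Sridharan \cite[Definition~2]{CJS},
designed to solve a single constrained optimization problem approximately. The
two payoffs described above are theirs, with the proxy constraints equal to the
true ones. Giving the objective its own multiplier is due to John \cite{John},
and the fictitious player who sets prices in a simplex is due to Arrow and
Debreu \cite{AD}. Multipliers are also used for constrained Markov games in
\cite{DPCE} and for constrained mean-field problems in continuous time in
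\cite{BWY}. Fixed points defined through $Q$-functions are standard for
unconstrained MFGs; see, for instance, \cite{CK}. The contribution here is to
combine these devices into a direct existence proof for CMFGs.

\paragraph{Organization of the paper.}
Section~\ref{sec:setup} recalls the model. Section~\ref{sec:exist} states and
proves the theorem. Section~\ref{sec:beyond} shows that the same proof covers
some games in which the agent's feasible set can be empty.

\section{Constrained Mean-Field Games}\label{sec:setup}

The model is that of \cite[Section~2]{HL}. Let $\T=\{0,\dots,T\}$, and let
$\state$ and $\action$ be nonempty finite sets of states and actions. Write
$\Delta(I)$ for the set of probability vectors on a finite set $I$, and fix an
initial law $\mu_0\in\Delta(\state)$. A \emph{mean-field flow} is a sequence
$L=(L_t)_{t\in\T}$ in $\Delta(\state\times\action)$. A \emph{policy} $\sigma$
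consists of a vector $\sigma_t(\cdot\,|\,s)\in\Delta(\action)$ for each
$(t,s)\in\T\times\state$.

The data are transition probabilities $p_t(s'\,|\,s,a,L_t)$, real rewards
$r_t(s,a,L_t)$ and, for $1\le i\le k$, real costs $c^i_t(s,a,L_t)$ with
thresholds $\gamma_i\in\R$. Let $\E^{\sigma,L}$ denote expectation for the
process
\[
s_0\sim\mu_0,\qquad a_t\sim\sigma_t(\cdot\,|\,s_t),\qquad
s_{t+1}\sim p_t(\cdot\,|\,s_t,a_t,L_t).
\]
The total reward and the \emph{excess costs} are
\[
R(\sigma,L):=\E^{\sigma,L}\sum_{t\in\T}r_t(s_t,a_t,L_t),\qquad
g_i(\sigma,L):=\E^{\sigma,L}\Big[\sum_{t\in\T}c^i_t(s_t,a_t,L_t)\Big]-\gamma_i .
\]
A policy $\sigma$ is \emph{feasible under $L$} if $g_i(\sigma,L)\le0$ for all
$1\le i\le k$. When the whole population follows a policy $\pi$, it generates the
flow $L=\Psi(\pi)$ defined by
\begin{equation}\label{eq:flow}
\begin{aligned}
L_0(s,a)&=\mu_0(s)\,\pi_0(a\,|\,s),\\
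L_{t+1}(s',a')&=\pi_{t+1}(a'\,|\,s')\sum_{s,a}L_t(s,a)\,p_t(s'\,|\,s,a,L_t).
\end{aligned}
\end{equation}

\begin{definition}[Nash equilibrium of a CMFG]\label{def:ne}
A pair $(\pi,L)$ is a Nash equilibrium if
\begin{enumerate}[1)]
\item $\pi$ is feasible under $L$, and $R(\sigma,L)\le R(\pi,L)$ for every policy
$\sigma$ feasible under $L$;
\item $L=\Psi(\pi)$.
\end{enumerate}
\end{definition}

\section{Equilibria under Agent-Population-Level Constraints}

Each cost may depend on the agent's state and action as well as on the
population. This is the general case, called the agent-population level in
\cite{HL}.

\subsection{Existence of Nash Equilibrium in CMFGs}\label{sec:exist}

The hypotheses are Assumptions~1 and~2 of \cite{HL}.

\begin{assumption}[Strict feasibility]\label{ass:feas}
There is $\delta>0$ with the following property. For every flow $L$ and every
$1\le i\le k$, some policy $\sigma^{(i)}$ is feasible under $L$ and has
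$g_i(\sigma^{(i)},L)\le-\delta$.
\end{assumption}

\begin{assumption}[Continuity]\label{ass:cont}
Each of $p_t$, $r_t$ and $c^i_t$ depends continuously on its argument $L_t$.
\end{assumption}

\begin{theorem}[{Hu and Lyu \cite[Theorem~3.1]{HL}}]\label{thm:main}
A CMFG as in Section~\ref{sec:setup} that satisfies Assumptions~\ref{ass:feas}
and~\ref{ass:cont} has a Nash equilibrium.
\end{theorem}

We use two textbook lemmas, neither of which involves the constraints, and
include their proofs. The first is the Hartman--Stampacchia theorem \cite{HS} for
a product of simplices, with its usual proof by projection.

\begin{lemma}[Fixed point]\label{lem:fix}
Let $X=\Delta(I_1)\times\dots\times\Delta(I_n)$, where the $I_j$ are nonempty
finite sets, and let $F_{j,a}:X\to\R$ be continuous for each $j$ and $a\in I_j$.
Then some $x\in X$ satisfies
\[
x_{j,a}>0\ \Longrightarrow\ F_{j,a}(x)=\max_{b\in I_j}F_{j,b}(x)
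\qquad\text{for all }j,a.
\]
\end{lemma}

\begin{proof}
The Euclidean projection $P$ onto $X$ is continuous, and
$\langle z-P(z),y-P(z)\rangle\le0$ for every $z$ and every $y\in X$. Brouwer's
theorem says that a continuous map of a nonempty compact convex subset of a
Euclidean space into itself has a fixed point. Hence $x=P(x+F(x))$ for some
$x\in X$, and so $\langle F(x),y-x\rangle\le0$ for all $y\in X$. Obtain $y$ from
$x$ by moving the mass $x_{j,a}$ from $a$ to $b$ in the $j$-th factor. This gives
$x_{j,a}\big(F_{j,b}(x)-F_{j,a}(x)\big)\le0$, as required.
\end{proof}

The second lemma is Bellman's backward induction. Given a flow $L$ and functions
$u_t:\state\times\action\to\R$, set $V_{T+1}:=0$ and, for $t=T,\dots,0$,
\begin{equation}\label{eq:bellman}
Q_t(s,a):=u_t(s,a)+\sum_{s'}p_t(s'\,|\,s,a,L_t)\,V_{t+1}(s'),\qquad
V_t(s):=\max_aQ_t(s,a).
\end{equation}
Call $\pi$ \emph{greedy} if $Q_t(s,a)=V_t(s)$ whenever $\pi_t(a\,|\,s)>0$.

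\begin{lemma}[Greedy policies are optimal]\label{lem:greedy}
A greedy policy maximizes $\E^{\sigma,L}\sum_{t\in\T}u_t(s_t,a_t)$ over all
policies $\sigma$.
\end{lemma}

\begin{proof}
By \eqref{eq:bellman},
$\E^{\sigma,L}u_t(s_t,a_t)=\E^{\sigma,L}[Q_t(s_t,a_t)-V_{t+1}(s_{t+1})]$. Summing
over $t$ gives
\[
\E^{\sigma,L}\sum_{t\in\T}u_t(s_t,a_t)
=\sum_s\mu_0(s)V_0(s)+\E^{\sigma,L}\sum_{t\in\T}\big[Q_t(s_t,a_t)-V_t(s_t)\big].
\]
The last term is at most zero, and it equals zero if $\sigma$ is greedy.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $g_0:=0$. For a policy $\pi$ and a vector $\lambda\in\Delta(\{0,\dots,k\})$,
let $L:=\Psi(\pi)$ and define $Q$ by \eqref{eq:bellman} with
\[
u_t(s,a):=\lambda_0\,r_t(s,a,L_t)-\sum_{i=1}^k\lambda_i\,c^i_t(s,a,L_t).
\]
The numbers $Q_t(s,a)$ and $g_i(\pi,L)$ are continuous in $(\pi,\lambda)$, since
they are built from continuous functions by finitely many sums, products, maxima
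and compositions.

The pair $(\pi,\lambda)$ ranges over a product of simplices. Apply
Lemma~\ref{lem:fix}, attaching the function $Q_t(s,a)$ to the coordinate
$\pi_t(a\,|\,s)$ and the function $g_i(\pi,L)$ to the coordinate $\lambda_i$. We
obtain a pair $(\pi,\lambda)$ for which $\pi$ is greedy and, for $0\le i\le k$,
\begin{equation}\label{eq:support}
\lambda_i>0\ \Longrightarrow\ g_i(\pi,L)=m,\qquad\text{where }
m:=\max_{0\le j\le k}g_j(\pi,L)\ge0 .
\end{equation}
In particular $\sum_{i=1}^k\lambda_ig_i(\pi,L)=m$. By Lemma~\ref{lem:greedy},
after adding the constant $\sum_{i=1}^k\lambda_i\gamma_i$ to both sides,
\begin{equation}\label{eq:key}
\lambda_0R(\sigma,L)-\sum_{i=1}^k\lambda_i\,g_i(\sigma,L)\ \le\
\lambda_0R(\pi,L)-m\qquad\text{for every policy }\sigma .
\end{equation}

Suppose that $\lambda_0=0$. Choose $i\ge1$ with $\lambda_i>0$ and take
$\sigma=\sigma^{(i)}$ from Assumption~\ref{ass:feas}. The left side of
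\eqref{eq:key} is then positive, while the right side is $-m\le0$. This is
impossible, so $\lambda_0>0$.

Now \eqref{eq:support} gives $m=g_0=0$, so $\pi$ is feasible under $L$. If
$\sigma$ is feasible under $L$, then \eqref{eq:key} gives
$\lambda_0R(\sigma,L)\le\lambda_0R(\pi,L)$. As $\lambda_0>0$ and $L=\Psi(\pi)$,
the pair $(\pi,L)$ is a Nash equilibrium.
\end{proof}

\begin{remark}[Comparison with earlier proofs]\label{rmk:compare}
Before it can apply Kakutani's theorem, the proof in \cite{HL} needs:
\begin{enumerate}[(a)]
\item the equivalence of the constrained MDP with a linear program, including
the recovery of policies from occupation measures (Lemma~3.2 there);
\item strong duality for that program (used in Proposition~3.3);
\item bounds, uniform in $L$, on three families of dual variables (Lemma~3.4);
\item a subsequential limit in the KKT conditions, to show that the best response
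has a closed graph.
\end{enumerate}
One could shorten this by following the literature on constrained Markov games,
replacing (b)--(d) with Berge's maximum theorem. That route still needs (a). It
also needs a proof that the feasible polytope varies continuously when both its
equations and its inequalities move with $L$. A usual Lagrangian game, with
$\lambda_0$ fixed at $1$, has an unbounded set of multipliers. One must then
truncate it and estimate the multipliers to justify the truncation; compare
\cite[Theorem~1]{CJS}.

The proof above has none of these steps. Its fixed point exists by continuity
alone, and strict feasibility is used once, to determine a sign. The lack of a
Bellman equation for constrained MDPs, noted in \cite[Remark~3.2]{HL}, causes no
difficulty, because only an unconstrained MDP is ever solved.
\end{remark}

\subsection{Existence when Feasible Sets May Be Empty}\label{sec:beyond}

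The proof uses Assumption~\ref{ass:feas} only at a flow of the form $\Psi(\pi)$,
and only to exclude $\lambda_0=0$. Any other condition that excludes this case
works equally well. The next one asks that an agent be able to reduce the largest
excess cost, without necessarily reaching feasibility. It is analogous to the
extended Mangasarian--Fromovitz condition for generalized Nash games; see
\cite{KS}.

\begin{proposition}\label{prop:beyond}
Let Assumption~\ref{ass:cont} hold, and write
$G(\sigma,L):=\max_{1\le i\le k}g_i(\sigma,L)$. Suppose that for every policy
$\pi$ with $G(\pi,\Psi(\pi))\ge0$ there is a policy $\sigma$ with
$G(\sigma,\Psi(\pi))<G(\pi,\Psi(\pi))$. Then the CMFG has a Nash equilibrium.
\end{proposition}

\begin{proof}
Relations \eqref{eq:support} and \eqref{eq:key} were obtained from
Assumption~\ref{ass:cont} alone. If $\lambda_0=0$, then \eqref{eq:support} gives
$G(\pi,L)=m\ge0$, and \eqref{eq:key} gives
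$G(\sigma,L)\ge\sum_{i=1}^k\lambda_ig_i(\sigma,L)\ge m$ for every $\sigma$. This
contradicts the hypothesis. Hence $\lambda_0>0$, and the last paragraph of the
proof of Theorem~\ref{thm:main} applies.
\end{proof}

\begin{example}
Take $T=0$, a single state (omitted from the notation), $\action=\{0,1\}$ and any
continuous reward. Impose one constraint, with cost $a+2L_0(1)$ and threshold
$1$. Then
\[
G(\sigma,\Psi(\pi))=\sigma_0(1)+2\pi_0(1)-1 .
\]
When $\pi_0(1)>1/2$, no policy is feasible under $\Psi(\pi)$. Thus
Assumption~\ref{ass:feas} fails, and the constrained best response has empty
values. However, $G(\pi,\Psi(\pi))\ge0$ means that $\pi_0(1)\ge1/3$, and in that
case the choice $\sigma_0(1)=0$ strictly lowers $G$. So
Proposition~\ref{prop:beyond} provides an equilibrium.
\end{example}

\end{document}
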